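\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{notation}{Notation}
\newtheorem*{disc}{Discussion}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hb}{h^{\mathrm{BEC}}}
\newcommand{\hs}{h^{\mathrm{BSC}}}
\newcommand{\hu}{h^{\mathrm{U}}}
\newcommand{\ub}{u^{\mathrm{BEC}}}

\begin{document}
\title{When the Erasure Channel Is the Worst Channel\\ for Belief Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which binary memoryless symmetric channel of a given capacity is the hardest for belief propagation decoding of a $(d_l,d_r)$-regular LDPC ensemble. Using a new information combining inequality, we prove that for $30\le d_l\le d_r\le 2^{d_l}$ it is exactly the erasure channel. For $d_l\to\infty$ we locate the point where the erasure channel stops determining the worst threshold, namely $d_r^{1/d_l}\sim d_l\log_2 e$. For all $3\le d_l\le d_r$ we show that it is locally the worst channel at the threshold.
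\end{abstract}

\section{Setting}
Extremes of information combining (EIC) \cite{land,ssz05} bound the performance of a low-density parity-check (LDPC) code when only the capacity of the channel is specified. They find the worst density for one node of the decoder. This work finds, for a wide range of regular ensembles, the worst channel for the whole of belief propagation (BP) decoding. Our starting point is the approach of Boczkowski \cite{bocz}, who treats the moments of a channel as a random variable and applies classical inequalities to it. For background on density evolution we refer to \cite{mct}.

\subsection{Notations}
A binary memoryless symmetric (BMS) channel $a$ is a mixture of binary symmetric channels BSC$(\epsilon)$, with weight distribution $w_a$ on $[0,\frac12]$. It is an erasure channel (BEC) if $w_a$ is carried by $\{0,\frac12\}$. The error probability $E(a)$, the entropy $H(a)$, the Bhattacharyya parameter $B(a)$ and the moments $\gamma_{a,n}$ are the integrals against $w_a$ of
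\[
\epsilon,\qquad h_2(\epsilon),\qquad 2\sqrt{\epsilon(1-\epsilon)},\qquad (1-2\epsilon)^{2n}.
\]
Write $[\theta]$ for the BSC with $1-2\epsilon=|\theta|$. The check and variable node convolutions are the bilinear extensions of
\begin{equation}\label{conv}
[\theta]\boxtimes[\tau]=[\theta\tau],\qquad
[\theta]\otimes[\tau]=\sum_\pm\frac{1\pm\theta\tau}{2}\Big[\frac{\theta\pm\tau}{1\pm\theta\tau}\Big].
\end{equation}
Both are weakly continuous and preserve degradation. We use the following standard facts \cite[Ch.~4]{mct}:
\begin{gather}
2E(a)\le 1-\gamma_{a,1}\le H(a)\le B(a)\le\sqrt{1-\gamma_{a,1}},\qquad H(a)\le h_2(E(a)),\label{order}\\
H(a\otimes b)+H(a\boxtimes b)=H(a)+H(b),\label{dual}\\
B(a\otimes b)=B(a)B(b),\qquad 1-B(a\boxtimes b)\ge(1-B(a))(1-B(b)).\label{bhat}
\end{gather}
The inequality in (\ref{bhat}) is strict unless $a$ or $b$ is a BEC \cite[Sec.~IV]{bocz}.

Throughout, $3\le d_l\le d_r$, and we put
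\[
k=d_l-1,\qquad d=d_r-1.
\]
Density evolution on a channel $c$ is the recursion $x_{\ell+1}=c\otimes(x_\ell^{\boxtimes d})^{\otimes k}$, started from the useless channel. It converges to a fixed point $x(c)$. We say that BP \emph{succeeds} on $c$ if $x(c)$ is the perfect channel. As usual, the decoder knows $c$.

Over the BEC everything is explicit. Define
\[
\eta(u)=\frac{u}{(1-(1-u)^d)^k},\qquad \hb=\min_{0<u\le1}\eta(u).
\]
The entropy of $x(\mathrm{BEC}(h))$ is $\ub(h)$, the largest $u\in(0,1]$ with $\eta(u)\le h$, or $0$ if there is none. Thus $\hb$ is the BP threshold of the BEC. We write $\hs$ for that of the BSC, also measured in entropy.

\subsection{Motivation}
The quantity that EIC is meant to estimate is the \emph{universal threshold}
\[
\hu=\inf\{H(c):\text{ BP fails on }c\}\le\min(\hb,\hs).
\]
The basic tool is the following.

\begin{thm}[\cite{land,ssz05}]\label{prev}
Fix $b$ and $H(a)$. Then $H(a\boxtimes b)$ is largest when $a$ is a BEC and smallest when $a$ is a BSC. For $H(a\otimes b)$ the two roles are exchanged.
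\end{thm}

To bound $\hu$ with this theorem, one replaces the messages by a BEC at every check node and by a BSC at every variable node. The two substitutions cannot be tight together, so the bound does not identify a worst channel.

Other bounds track the first moment \cite{bm}, two functionals at once \cite{ssz07,wkp}, or the less noisy order \cite{rp}. At fixed rate and large degrees, the first moment is already enough to see that $\hu/\hb\to1$. It is also known that the BEC is the worst channel when $B(c)$, rather than the capacity, is fixed \cite{khan}; see \cite{ss} for the resulting universal codes. To our knowledge, however, $\hu$ has not been determined exactly for any regular ensemble with $d_l\ge3$.

A different problem is to design sequences of ensembles that approach capacity on all channels at once. This can be done with spatial coupling \cite{kru}, and with very irregular uncoupled ensembles, by work of Mergen that is described and sharpened in \cite{ku}. Here the ensemble is given.

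One might expect the BSC to be the worst channel. At equal capacity it is the least capable BMS channel, and the BEC is the most capable one \cite{gnsw}. The numerical BP thresholds of the $(3,6)$ ensemble point the same way. We will see that for large degrees the BEC takes this role, unless the check degree is extremely large.

\section{Results}
Our main result is the following.

\begin{thm}\label{t1}
Let $30\le d_l\le d_r\le2^{d_l}$, and let $c$ be a BMS channel of entropy $h$ which is not a BEC.
\begin{itemize}
\item If $h\le\hb$, then BP succeeds on $c$.
\item If $h>\hb$, then $H(x(c))<\ub(h)$.
\end{itemize}
In particular $\hu=\hb$, and the BEC is the only channel of this entropy on which BP fails.
\end{thm}

Some upper bound on $d_r$ is necessary. The next result gives the right one asymptotically.

\begin{thm}\label{t2}
Let $d_l\to\infty$ with $d_r\ge d_l$ and $d_r^{1/d_l}/d_l\to\beta\in[0,\infty)$.
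\begin{itemize}
\item If $\beta<\log_2e$, then for $d_l$ large enough BP succeeds on every channel with $H(c)\le\hb$ other than $\mathrm{BEC}(\hb)$. Hence $\hu=\hb$.
\item If $\beta\ge\log_2e$, then $\displaystyle\hu\sim\hs\sim\frac{\log_2e}{\beta}\,\hb$.
\end{itemize}
\end{thm}

Close to the BEC, the degrees need not be large.

\begin{thm}\label{t3}
For all $3\le d_l\le d_r$ there is a $\delta>0$ such that BP succeeds on every channel $c\neq\mathrm{BEC}(\hb)$ with $H(c)\le\hb$ and $B(c)\le\hb+\delta$. Moreover BP succeeds on some channels of entropy larger than $\hb$.
\end{thm}

The three theorems rest on one inequality. Define
\[
K(a,b)=H(a\otimes b)-H(a)H(b).
\]
This is the slack in the BEC half of Theorem~\ref{prev}, so $K\ge0$. The inequality says that a weak observation can destroy only a small fraction of this slack.

\begin{prop}\label{key}
For all BMS channels $a,b,y$,
\[
K(a\otimes b,y)\ge\Big(1-\frac85\gamma_{b,1}\Big)K(a,y).
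\]
\end{prop}

\begin{disc}
Compared with erasure messages of the same entropy, general messages gain at the check nodes and lose at the variable nodes. The gain is the gap in Jensen's inequality in the proof of \cite[Prop.~II.1]{bocz}. The loss is a sum of terms $K$, each of which is the gap in the correlation inequality of \cite[Sec.~IV]{bocz}. Proposition~\ref{key} bounds all of these terms by the last one. At a fixed point, that term and the gain are functions of the same moment sequence, so they can be compared. Both vanish on the BEC, which is why the comparison gives an exact threshold.
\end{disc}

\section{Proofs}
\subsection{Preliminary observations}
Let
\[
\alpha_n=\frac1{2\ln2\;n(2n-1)},\qquad T_j=\sum_{n>j}\alpha_n .
\]
The $\alpha_n$, $n\ge1$, sum to $1$, and $\alpha_1=0.7213\ldots$ Following \cite{bocz}, we view a sequence $f=(f_n)$ as a random variable with $\EE f=\sum\alpha_nf_n$. The power series of $h_2$ gives $H(a)=\EE(1-\gamma_a)$. Moments multiply under $\boxtimes$, so (\ref{dual}) yields the known identity (see \cite{kymp,ku})
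\begin{equation}\label{inner}
H(a\otimes b)=\EE(1-\gamma_a)(1-\gamma_b),\qquad\text{that is,}\qquad K(a,b)=\operatorname{Cov}(\gamma_a,\gamma_b).
\end{equation}
In particular $K$ is bilinear with respect to mixtures. We need one estimate on the tails $T_j$.

\begin{lem}\label{tails}
For $m\ge1$ and $s\in[0,1]$,
\[
s^m\le T_m+\frac{3}{2\alpha_1}\sum_{j\ge1}T_{\max(j,m)}\big(1-T_{\min(j,m)}\big)s^j .
\]
\end{lem}
\begin{proof}
Let $m=1$. We have $1-T_1=\alpha_1$, $T_1>0.278$, $T_2>0.158$ and $T_3>0.11$. Using $s^3\ge s^2-s/4$, the right side minus the left side is at least
\[
0.278-0.583s+0.237s^2+0.165s^3\ge0.278-0.625s+0.402s^2 .
\]
This quadratic has negative discriminant, so it is positive.

Let $m\ge2$ and $t_j=1/(2j+\frac47)$. Clearing denominators shows that $t_{n-1}-t_n\le\frac1{n(2n-1)}$ for $n\ge3$. So for $j\ge2$ we have $T_j\ge\alpha_1t_j$, and also $1-T_j\ge\alpha_1+\alpha_2=\frac76\alpha_1$. The right side is therefore at least $\alpha_1\sum_{j=0}^{2m}W_js^j$, where
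\[
W_0=t_m,\qquad W_1=\tfrac32t_m,\qquad W_j=\tfrac74t_{\max(j,m)}\quad(2\le j\le 2m).
\]
By Jensen's inequality for $j\mapsto s^j$, it suffices that these weights have total mass at least $1/\alpha_1=1.386\ldots$ and mean at most $m$.

Since $t_j$ is convex in $j$, the mass is at least
\[
\frac{7m+3}{8m+16/7}+\frac{7m}{12m+44/7}.
\]
This exceeds $1.39$ for $m=2$ and $m=3$. For $m\ge4$ the first term exceeds $0.875$ and the second exceeds $0.515$.

For the mean, $\sum_{j<m}(m-j)W_j=\frac18(7m^2-m+2)t_m$. By concavity of $i\mapsto it_{m+i}$,
\[
\sum_{j>m}(j-m)W_j\le\frac74\cdot\frac{m(m+1)}{2(3m+11/7)}\le\frac7{12}m(m+1)t_m .
\]
The first sum minus the second is thus at least $\frac1{24}(7m-3)(m-2)t_m\ge0$.
\end{proof}

\subsection{Proof of Proposition \ref{key}}
Put $g_n=\gamma_{y,n}$, $s=\theta^2$ and $F(\theta)=K([\theta],y)$. For $|\theta|<1$, (\ref{inner}) and summation by parts give
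\begin{equation}\label{F}
F(\theta)=\sum_{n\ge1}\alpha_n(g_n-\EE g)s^n=(1-s)\sum_{j\ge1}A_js^j,\qquad A_j=\sum_{n\le j}\alpha_n(g_n-\EE g).
\end{equation}
Since $g$ is nonincreasing, $0\le A_j\le A_1/\alpha_1$. We first show that
\begin{equation}\label{diff}
(1-\theta^2)^2F''(\theta)\ge-3F(\theta).
\end{equation}
Both sides are linear in the sequence $g$ and vanish on constants. A bounded nonincreasing sequence is a constant plus a nonnegative combination of steps, so we may take $g_n=\mathbf 1_{n\le m}$. Then $A_j=T_{\max(j,m)}(1-T_{\min(j,m)})$. Also $2n(2n-1)\alpha_n=2\alpha_1$, whence
\[
(1-s)F''(\theta)=2\alpha_1(1-s)\sum_n(g_n-\EE g)s^{n-1}=2\alpha_1(T_m-s^m).
\]
So (\ref{diff}) is Lemma~\ref{tails}.

We now integrate (\ref{diff}) by a Sturm comparison. By linearity we may take $a=[\theta]$ and $b=[\tau]$. Since $K\ge0$ and $F(1)=0$, we may assume $0\le\theta<1$ and $\tau^2<\frac58$. Let
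\[
\theta'=\frac{\theta+\tau}{1+\theta\tau},\qquad P(\tau)=(1+\theta\tau)F(\theta').
\]
Differentiating twice, and using $1-\theta'^2=(1-\theta^2)(1-\tau^2)/(1+\theta\tau)^2$, we get
\[
P''(\tau)=\frac{(1-\theta^2)^2}{(1+\theta\tau)^3}F''(\theta')
=\frac{(1+\theta\tau)(1-\theta'^2)^2}{(1-\tau^2)^2}F''(\theta')
\stackrel{(\ref{diff})}{\ge}-\frac{3P(\tau)}{(1-\tau^2)^2}.
\]
By (\ref{conv}), the even part $Q$ of $P$ is $K([\theta]\otimes[\tau],y)$. It is nonnegative and satisfies the same differential inequality. With $p(\tau)=1-\frac85\tau^2>0$,
\[
(Q'p-Qp')'=Q''p+\frac{16}5Q\ge\frac{(1-4\tau^2)^2}{5(1-\tau^2)^2}\,Q\ge0 .
\]
As $Q'p-Qp'$ vanishes at $0$, the ratio $Q/p$ is nondecreasing for $\tau\ge0$. Hence $Q(\tau)\ge p(\tau)F(\theta)$, which is the claim. \qed

\subsection{Two bounds at a fixed point}\label{fp}
Let $c$ be a channel which is not a BEC and on which BP fails. Put $x=x(c)$ and $y=x^{\boxtimes d}$. Then $x$ is not a BEC. Indeed, otherwise $y$ would be a BEC, and $x$ would be a mixture of the perfect channel and of $c$, the latter with weight $H(y)^k>0$.

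\begin{notation}
We write $\gamma_n=\gamma_{x,n}$. This sequence is strictly decreasing and lies in $(0,1)$. Put
\[
u_n=1-\gamma_n,\qquad g_n=\gamma_n^d,\qquad \bar\gamma=\EE\gamma,\qquad \bar u=H(x)=1-\bar\gamma,\qquad \bar v=H(y),
\]
\[
G=\bar\gamma^d,\qquad V=1-G,\qquad J=\EE g-G=V-\bar v>0 .
\]
Thus $J$ is the gain at the check nodes, and $\eta(\bar u)=\bar uV^{-k}$. Finally let $z_j=c\otimes y^{\otimes j}$ and $K_j=K(z_j,y)$, so that $z_0=c$, $z_k=x$ and $K_k=\operatorname{Cov}(\gamma,\gamma^d)>0$.
\end{notation}

\begin{lem}\label{two}
We have
\begin{equation}\label{b1}
H(c)\ge\EE\big[u(1+kg)\big].
\end{equation}
Moreover, if $\kappa=1-\frac85g_1$ is positive and
\begin{equation}\label{b2}
\frac{\bar uJ}{K_k}>\frac1k\sum_{i=1}^k\Big(\frac V\kappa\Big)^i,
\end{equation}
then $H(c)>\eta(\bar u)$.
\end{lem}
\begin{proof}
For $j\le k$ the channel $z_j$ is degraded with respect to $x$, so its moments are at most those of $x$. By (\ref{inner}),
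\[
H(z_j)-H(z_{j+1})=\EE[(1-\gamma_{z_j})g]\ge\EE[ug].
\]
Summing over $j<k$ gives (\ref{b1}).

Next, $H(z_{j+1})=\bar vH(z_j)+K_j$, and therefore
\begin{equation}\label{tele}
\bar v^kH(c)=\bar u-\sum_{j=0}^{k-1}\bar v^{k-1-j}K_j .
\end{equation}
Proposition~\ref{key} gives $K_{k-i}\le\kappa^{-i}K_k$. Together with the identity $1-(\bar v/V)^k=J\sum_{i=1}^k\bar v^{i-1}V^{-i}$, this yields
\[
\bar v^{k+1}\big(H(c)-\eta(\bar u)\big)\ge\sum_{i=1}^k\Big(\frac{\bar v}V\Big)^i\Big[\bar uJ-\Big(\frac V\kappa\Big)^iK_k\Big].
\]
Since $\bar v\le V$ and $\kappa\le V$, both factors are nonincreasing in $i$. By Chebyshev's sum inequality and (\ref{b2}), the sum is positive.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}
We keep the setting of Section~\ref{fp}. It is enough to prove that
\begin{equation}\label{goal}
H(c)>\eta(u')\quad\text{for some }u'\in[\bar u,1].
\end{equation}
Indeed, (\ref{goal}) gives $H(c)>\hb$. It also forces $u'<1$, so by continuity $\ub(H(c))>u'\ge H(x)$.

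We use the coordinate $U=-d\ln(1-u)$. Since $u=1-e^{-U/d}$ is concave in $U$ and vanishes at $0$,
\begin{equation}\label{scale}
u/u'\ge U/U'\qquad\text{whenever }0<u\le u'<1 .
\end{equation}
Let $U_1$ and $\bar U$ correspond to $u_1$ and $\bar u$, so that $g_1=e^{-U_1}$ and $G=e^{-\bar U}$. Put $\xi=\bar U-U_1>0$. We use three reference points,
\[
U_0=\ln(6k),\qquad U^+=\ln(6k/5),\qquad U^-=2U_0/k,
\]
and we let $u_0$ correspond to $U_0$. For $k\ge29$,
\begin{equation}\label{num}
U^+\ge3.549,\qquad U^+\ge0.688\,U_0,\qquad U^-\le0.356,\qquad kU^-e^{-U^-}\ge1.4\,U_0,
\end{equation}
and for $u\ge u_0$,
\begin{equation}\label{eta0}
\eta(u)/u\le\big(1-\tfrac1{6k}\big)^{-k}\le e^{29/173}<1.183 .
\end{equation}

\begin{prop}\label{main}
If $29\le k\le d$ and $U_1\ge U^-$, then (\ref{goal}) holds.
\end{prop}
\begin{proof}
\emph{Case 1: $U_1\le U^+$ and $\bar U\le U_0$.}
Let $\Psi(U)=U(1+ke^{-U})$. It is concave on $[0,2]$. It is decreasing on $[2,U^+]$, because there $ke^{-U}(U-1)\ge\frac56(U^+-1)>1$. Its minimum over $[U^-,U^+]$ is thus at an endpoint, and by (\ref{num}) it is at least
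\[
\min\big(1.4\,U_0,\ \tfrac{11}6U^+\big)\ge1.26\,U_0 .
\]
For $U=U_0-t\in[U^+,U_0]$ we have $\Psi(U)-U_0=Ue^t/6-t\ge0$, since $e^t\ge et$. By (\ref{scale}) we conclude that $u_1(1+kg_1)\ge1.26\,u_0$, and that $u_n(1+kg_n)\ge u_0$ for every $n$ (trivially so if $u_n\ge u_0$). Hence
\[
H(c)\stackrel{(\ref{b1})}{\ge}(1+0.26\,\alpha_1)u_0>1.187\,u_0\stackrel{(\ref{eta0})}{>}\eta(u_0),
\]
and we take $u'=u_0$.

\emph{Case 2: either $U_1\le U^+$ and $\bar U\ge U_0$, or $U_1\ge U^+$ and $\xi\ge\frac34$.}
Here $kG\le\max(\frac16,\frac56e^{-3/4})<0.4$. Since $(1-0.4/k)^{-k}\le(1-0.4/29)^{-29}<1.5$, convexity in $G$ gives $V^{-k}\le1+\frac54kG$. By (\ref{scale}),
\[
\frac{u_1g_1}{\bar uG}\ge\frac{U_1e^{-U_1}}{\bar Ue^{-\bar U}} .
\]
In the first alternative, unimodality of $Ue^{-U}$ and (\ref{num}) give $kU_1e^{-U_1}\ge\min(1.4\,U_0,\frac56U^+)>U_0/2$, while $k\bar Ue^{-\bar U}\le U_0/6$. So the ratio exceeds $3$. In the second alternative the ratio is at least
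\[
\frac{e^\xi U_1}{U_1+\xi}\ge e^{3/4}\,\frac{3.549}{4.299}>1.74 .
\]
As $1.74\,\alpha_1>\frac54$, in both alternatives
\[
H(c)\stackrel{(\ref{b1})}{\ge}\bar u+k\alpha_1u_1g_1>\bar u\big(1+\tfrac54kG\big)\ge\eta(\bar u).
\]

\emph{Case 3: $U_1\ge U^+$ and $\xi\le\frac34$.}
We check (\ref{b2}). Since $g_1\le\frac5{6k}$ and $G=e^{-\xi}g_1\ge0.472\,g_1$,
\[
\frac V\kappa\le1+\frac{1.128\,g_1}{1-1.6\,g_1}\le1+\frac{0.94}{k-4/3}\le1+\frac1k .
\]
The right side of (\ref{b2}) is thus at most $(1+\frac1k)^{k+1}-1\le(\frac{30}{29})^{30}-1<1.77$.

For the left side put $r_n=\gamma_n/\bar\gamma$, so that $\EE r=1$ and $r_n\le e^{\xi/d}$. Then
\begin{align*}
K_k&=\bar\gamma^{d+1}\,\EE\big[(r-1)(r^d-1)\big]=\bar\gamma^{d+1}\,\EE\Big[(r-1)^2\sum_{i=0}^{d-1}r^i\Big],\\
J&=\bar\gamma^{d}\,\EE\big[r^d-1-d(r-1)\big]=\bar\gamma^d\,\EE\Big[(r-1)^2\sum_{i=0}^{d-1}(d-1-i)r^i\Big].
\end{align*}
With $r=e^\lambda$ and $j=i-\frac{d-1}2$,
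\[
\frac{\sum_i(d-1-i)r^i}{\sum_ir^i}=\frac{d-1}2-\frac{\sum_jj\sinh\lambda j}{\sum_j\cosh\lambda j}.
\]
The last fraction is nonpositive if $\lambda\le0$. If $0<\lambda\le\xi/d$, then $|\lambda j|\le\frac38$, so $j\sinh\lambda j\le1.03\lambda j^2$. The fraction is then at most $1.03\lambda\frac{d^2-1}{12}\le\frac{d-1}2\cdot\frac\xi5$. Finally, since $\bar U\ge3$,
\[
\frac{\bar u}{\bar\gamma}=e^{\bar U/d}-1\ge\frac{\bar U}d\Big(1+\frac3{2d}\Big)\ge\frac{\bar U}{d-1}.
\]
Altogether,
\[
\frac{\bar uJ}{K_k}\ge\frac{\bar U}2\Big(1-\frac\xi5\Big)\ge\frac{3.549+\xi}2\Big(1-\frac\xi5\Big)\ge\frac{3.549}2>1.77 .
\]
Lemma~\ref{two} gives $H(c)>\eta(\bar u)$.
\end{proof}

It remains to treat $U_1<U^-$. Only here is the upper bound on $d_r$ used. Suppose that (\ref{goal}) fails, and let $u'=\max(\bar u,u_0)$. Then $H(c)\le1.2\,u'$ by (\ref{eta0}). Since $1-g_1\le\min(du_1,U_1)$, (\ref{order}) and (\ref{bhat}) give
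\[
\bar u^2\le B(c)^2B(y)^{2k}\le H(c)(1-g_1)^k\le1.2\,u'\,d\,u_1U_1^{k-1}.
\]
On the other hand $\bar u^2/u'\ge u_1\min(1,\bar u/u_0)\ge u_1U_1/U_0$ by (\ref{scale}). With $d\le2^{k+1}$ and $U_1\le0.36$ we obtain
\[
1\le1.2\,d\,U_0U_1^{k-2}\le9.6\ln(6k)\,(0.72)^{k-2}.
\]
This is false for $k\ge29$. \qed

\subsection{Proof of Theorem \ref{t2}}
The hypothesis implies $\ln d=O(k\ln k)$, and hence $d^{1/k}/k\to\beta$. We first note that, for $k\to\infty$ and $d\ge k$,
\begin{equation}\label{hbec}
\hb\sim\frac{\ln k}d .
\end{equation}
For the upper bound, evaluate $\eta$ at $U=\ln k+\ln\ln k$. For the lower bound, if $U\ge\ln k-\ln\ln k$ then $\eta(u)\ge u\ge(1-o(1))\ln k/d$. For smaller $U$, the inequality $du\ge1-e^{-U}$ gives $d\,\eta(u)\ge(1-e^{-U})^{1-k}\ge k^{1-1/k}$.

The next lemma treats the fixed points left out by Proposition~\ref{main}.

\begin{lem}\label{low}
Fix $\beta'>0$ and let $k\to\infty$ with $k\le d\le(\beta'k)^k$. In the setting of Section~\ref{fp}, suppose that $H(c)\le\hb$ and $U_1<U^-$. Then
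\[
H(c)\ge(1-o(1))\frac{\log_2k}{\beta'd}.
\]
\end{lem}
\begin{proof}
Let $q=h_2^{-1}(H(y))>0$ and $R=\log_2(1/q)$. Since $H(y)\le\sqrt{U_1}$, we have $q\to0$. By (\ref{b1}), the inequality $du_n\ge1-g_n$, and Theorem~\ref{prev},
\begin{equation}\label{back}
\frac dkH(c)\ge\EE[g(1-g)]=H(y\boxtimes y)-H(y)\ge h_2(2q(1-q))-h_2(q)\sim q\log_2\frac1q .
\end{equation}
We must bound $q$ from below. Consider the Chernoff functional
\[
Z(a)=\int\big(\epsilon^{1/3}(1-\epsilon)^{2/3}+\epsilon^{2/3}(1-\epsilon)^{1/3}\big)\,dw_a(\epsilon).
\]
It is multiplicative under $\otimes$, and its kernel lies between $\epsilon^{1/3}$ and $\epsilon^{1/3}+\epsilon^{2/3}$. Two BSC observations of a bit leave an error probability $\min(\epsilon,\epsilon')\le\epsilon^{2/3}\epsilon'^{1/3}$. Hence $E(x)\le E(c)^{2/3}Z(y)^k$, and by (\ref{order})
\begin{equation}\label{forw}
q\le E(y)\le dE(x)\le d\,H(c)^{2/3}Z(y)^k .
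\end{equation}

We claim that $Z(y)\le(1+o(1))q^{1/3}$. Note that $h_2(q)\sim Rq$, $h_2(Rq)\sim R^2q$ and $E(y)\le h_2(q)$. By concavity of $h_2$,
\[
\int_{\epsilon\le Rq}\epsilon\,dw_y\le\frac{Rq}{h_2(Rq)}\,h_2(q)\sim q .
\]
So, by Jensen's inequality, the range $\epsilon\le Rq$ contributes at most $(1+o(1))q^{1/3}$ to $\int\epsilon^{1/3}dw_y$. The range $\epsilon>Rq$ has mass at most $h_2(q)/h_2(Rq)\sim1/R$. By H\"older's inequality it contributes $O(R^{-2/3}(Rq)^{1/3})=o(q^{1/3})$. Lastly $\int\epsilon^{2/3}dw_y\le E(y)^{2/3}=o(q^{1/3})$. This proves the claim.

Now cube (\ref{forw}) and use $dH(c)=O(\ln k)$. We get $q^{k-3}\ge e^{-o(k)}/d$, so $q\ge(1-o(1))/(\beta'k)$. Inserting this in (\ref{back}) proves the lemma.
\end{proof}

The BSC attains this bound.

\begin{lem}\label{bsc}
If $k\to\infty$ and $d^{1/k}/k\to\beta\in(0,\infty)$, then $\displaystyle\hs\le(1+o(1))\frac{\log_2k}{\beta d}$.
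\end{lem}
\begin{proof}
Fix $\mu>1$, and put $q=\mu d^{-1/k}$ and $p=\mu^3q/d$. Let $b$ be the perfect channel with probability $k^{-2}$ and BSC$(q)$ otherwise. Let $z=\mathrm{BSC}(p)\otimes b^{\otimes k}$, with $k$ large.

When none of the $k$ copies of $b$ is perfect, the posterior odds against the output of BSC$(p)$ are at most $\nu=2pq^{-k}=2\mu^{3-k}q<1$. The best decision then follows this output. Therefore $w_z$ is carried by $[0,\nu]$, and $E(z)=(1-k^{-2})^kp$.

Draw $\epsilon_1,\dots,\epsilon_d$ independently from $w_z$, and let $S$ be their sum. Its mean lies in $[\mu^2q,\mu^3q]$, and its variance is at most $\nu\mu^3q=O(\mu^{-k}q^2)$. By Chebyshev's inequality, $S\ge\mu q$ with probability at least $1-k^{-2}$. On this event the crossover probability of $z^{\boxtimes d}$ is
\[
\frac12\Big(1-\prod_i(1-2\epsilon_i)\Big)\ge\frac{1-e^{-2\mu q}}2\ge q,
\]
because $q\to0$. So $z^{\boxtimes d}$ is degraded with respect to $b$. By induction, every iterate of density evolution on BSC$(p)$ is degraded with respect to $z$, and BP fails. Finally $h_2(p)\sim\mu^4\log_2k/(\beta d)$, and $\mu>1$ was arbitrary.
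\end{proof}

To conclude, let BP fail on a channel $c\ne\mathrm{BEC}(\hb)$ with $H(c)\le\hb$. Then $c$ is not a BEC, and Proposition~\ref{main} forces $U_1<U^-$. By Lemma~\ref{low} and (\ref{hbec}), for every $\beta'>\beta$,
\[
H(c)\ge(1-o(1))\frac{\log_2e}{\beta'}\,\hb .
\]
If $\beta<\log_2e$, we choose $\beta'<\log_2e$ and see that no such $c$ exists for large $k$. If $\beta\ge\log_2e$, we get the required lower bound on $\hu$, and Lemma~\ref{bsc} gives the matching upper bound on $\hs\ge\hu$. \qed

\subsection{Proof of Theorem \ref{t3}}
Near the BEC, Proposition~\ref{key} can be sharpened.

\begin{lem}\label{near}
If $a\to\mathrm{BEC}(h_a)$ and $b\to\mathrm{BEC}(h_b)$ weakly, then uniformly in $y$,
\[
K(a\otimes b,y)\ge(h_b-o(1))K(a,y)+(h_a-o(1))K(b,y).
\]
\end{lem}
\begin{proof}
Fix $0<\delta<\frac18$. With $F$ as in (\ref{F}), $s=\theta^2$ and $t=\tau^2$, we claim that
\[
K([\theta]\otimes[\tau],y)\ge(1-6\delta)\big(\mathbf 1_{t\le\delta}F(\theta)+\mathbf 1_{s\le\delta}F(\tau)\big).
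\]
If at most one indicator is nonzero, this follows from Proposition~\ref{key} and $K\ge0$. Let $s,t\le\delta$. From (\ref{F}) and $0\le A_j\le A_1/\alpha_1$ we get $A_1s(1-s)\le F(\theta)\le A_1s(1+s)$ for every $\theta$. The two components $[\theta']$ of $[\theta]\otimes[\tau]$ satisfy $\theta'^2\le4\delta$, and the mean of $\theta'^2$ is $\frac{s+t-2st}{1-st}\ge(1-\delta)(s+t)$. The claim follows, since $(1-4\delta)(1-\delta)/(1+\delta)\ge1-6\delta$.

Now average the claim over $a$ and $b$. The events $s\le\delta$ and $t\le\delta$ have probabilities tending to $h_a$ and $h_b$, and $\delta$ is arbitrary.
\end{proof}

We next describe the critical point of the BEC. We have
\[
\frac{u\,\eta'(u)}{\eta(u)}=1-\frac{kd}{\sum_{i=0}^{d-1}(1-u)^{-i}},
\]
which increases from $1-k$ to $1$. So $\eta$ has a unique minimizer $u_*\in(0,1)$, and $\hb<1$. Put $\gamma_*=1-u_*$, $g_*=\gamma_*^d$ and $v_*=1-g_*$. The equation $\eta'(u_*)=0$ reads
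\begin{equation}\label{zeta}
\zeta:=\frac{\gamma_*}{du_*}=\frac{kg_*}{v_*},\qquad\text{or equivalently}\qquad k=\zeta\Big(\Big(1+\frac1{d\zeta}\Big)^d-1\Big).
\end{equation}

\begin{lem}\label{pos}
There is a $C>0$ such that for all $r\in[0,1]$, with $\ell=d(1-r)$ and $\omega=1-r^d$,
\[
(\ell-\omega)(1-\zeta\omega)-\frac{k-1}{2k}\zeta\omega^2\ge C(1-r)^2 .
\]
\end{lem}
\begin{proof}
The last expression in (\ref{zeta}) decreases in $\zeta$ and increases in $d$ to $\zeta(e^{1/\zeta}-1)$. We have
\[
\tfrac45(e^{5/4}-1)<2,\qquad\tfrac59(e^{9/5}-1)<3,\qquad\tfrac35\big((\tfrac43)^5-1\big)<2 .
\]
So $\zeta<\frac45$ always, $\zeta<\frac59$ if $k\ge3$, and $\zeta<\frac35$ if $d\le5$.

Expand $\ell=d(1-(1-\omega)^{1/d})=\sum_{j\ge1}\ell_j\omega^j$. Then $\ell_1=1$, $\ell_2=\frac{d-1}{2d}$, and $\ell_{j+1}/\ell_j=\frac{j-1/d}{j+1}\ge\varrho:=\frac{2-1/d}3$ for $j\ge2$. Hence
\[
(\ell-\omega)(1-\zeta\omega)\ge \ell_2\,\omega^2\,\frac{1-\zeta\omega}{1-\varrho\omega}\ge\frac{\omega^2}2\min\Big(\frac{d-1}d,\ 3(1-\zeta)\frac{d-1}{d+1}\Big).
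\]
As $\omega\ge1-r$, it suffices that both entries of the minimum exceed $\frac{k-1}k\zeta$. The first does because $d\ge k$. For the second there are three cases. If $k\ge3$, it exceeds $\frac23>\frac59$. If $k=2$ and $d\le5$, it exceeds $\frac25>\frac3{10}$. If $k=2$ and $d\ge6$, it exceeds $\frac37>\frac25$.
\end{proof}

By (\ref{bhat}), density evolution satisfies $B(x_{\ell+1})\le(dB(x_\ell))^2$. Therefore
\begin{equation}\label{open}
\text{BP succeeds if and only if }B(x_\ell)<d^{-2}\text{ for some }\ell .
\end{equation}

Suppose that the first assertion of the theorem is false. Then BP fails along a sequence of channels $c$, none of them a BEC, with $H(c)\le\hb$ and $B(c)\le\hb+o(1)$. We use the notation of Section~\ref{fp} along this sequence. By compactness we may assume that $(c,x)$ converges to a fixed point $(c_\infty,x_\infty)$. By (\ref{open}), $B_\infty:=B(x_\infty)>0$, and by (\ref{bhat})
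\[
B_\infty=B(c_\infty)B(x_\infty^{\boxtimes d})^k\le\hb\big(1-(1-B_\infty)^d\big)^k\le B_\infty .
\]
Equality holds throughout. So $B_\infty=u_*$, and $x_\infty$ is a BEC by the equality case of (\ref{bhat}). As in Section~\ref{fp}, $c_\infty$ is then a BEC too. Thus
\[
x\to\mathrm{BEC}(u_*),\qquad y\to\mathrm{BEC}(v_*),\qquad z_j\to\mathrm{BEC}(\hb v_*^j).
\]

Let $\sigma^2=\operatorname{Var}\gamma=K(x,x)$, which is positive and tends to $0$. The quantities $J$, $K_k$ and $K(y,y)$ are $O(\sigma^2)$. Lemma~\ref{near} gives
\[
K_{j+1}\ge(v_*-o(1))K_j+(\hb v_*^j-o(1))K(y,y).
\]
By downward induction, every $K_j$ with $j\le k$ is $O(\sigma^2)$, and
\[
v_*^{-j}K_j\le v_*^{-k}K_k-(k-j)\frac{\hb}{v_*}K(y,y)+o(\sigma^2).
\]
Insert this in (\ref{tele}). Using $\hb v_*^k=u_*$ and $\bar v^k\eta(\bar u)=\bar u(1-J/V)^k$, we find
\begin{equation}\label{second}
\bar v^k\big(H(c)-\eta(\bar u)\big)\ge\frac k{v_*}\Big[u_*J-K_k+\frac{(k+1)u_*}{2v_*}K(y,y)\Big]-o(\sigma^2).
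\end{equation}
Since $K(y,y)=\EE(g-G)^2-J^2$, the bracket equals $\EE[(\gamma-\bar\gamma)^2D(\gamma,\bar\gamma)]-O(\sigma^4)$, where the polynomial $D$ is defined by
\[
(s-t)^2D(s,t)=u_*\big(s^d-t^d-dt^{d-1}(s-t)\big)-(s-t)(s^d-t^d)+\frac{(k+1)u_*}{2v_*}(s^d-t^d)^2 .
\]
At $(s,t)=(r\gamma_*,\gamma_*)$, by (\ref{zeta}), this expression is $u_*g_*$ times the left side of Lemma~\ref{pos}. So $D(\cdot,\gamma_*)$ has a positive lower bound on $[0,\gamma_*]$. We have $0\le\gamma_n\le\gamma_1\to\gamma_*$ and $\bar\gamma\to\gamma_*$. Hence $D(\gamma_n,\bar\gamma)$ is eventually bounded below by a positive constant, uniformly in $n$. The right side of (\ref{second}) is then positive. This gives $H(c)>\eta(\bar u)\ge\hb$, a contradiction.

For the second assertion, mix $\mathrm{BEC}(\hb)$ with a small amount of the BSC of the same entropy. BP succeeds on this channel by the first assertion. By (\ref{open}) success is an open condition, so it survives mixing in a small amount of the useless channel, which raises the entropy. \qed

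\section{Small degrees and the shape of the worst channel}
For $3\le d_l<30$ we have proved only the local statement of Theorem~\ref{t3}. The constant $30$ was not optimized, but numerical thresholds \cite{ru01,mct} indicate that it cannot be lowered to $3$. For the $(3,6)$ ensemble, $\hs\approx0.416$ and $\hb\approx0.429$. There the BEC is locally the worst channel, and apparently not globally.

For the $(4,8)$ and $(5,10)$ ensembles the order is the one found in this paper: $\hs\approx0.39$ and $0.36$, against $\hb\approx0.383$ and $0.342$. We leave open whether $\hu=\hb$ for every regular ensemble with $d_l\ge4$ and rate at most $\frac12$. We also do not know whether $\hu=\min(\hb,\hs)$ for all regular ensembles.

\end{document}
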